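# A Short Analysis of Randomized Rounding for Clustering on k-Edge-Colored Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Max k-colored clustering problem, the edges of a graph have colors and nonnegative weights, and the vertices must be colored so as to maximize the weight of the edges that agree with both of their endpoints. Angel et al. proved that their randomized rounding algorithm RR has expected approximation ratio at least $1/\mathrm{e}^2$. We give a short, self-contained proof of this theorem for the unchanged algorithm. The proof yields the stronger ratio $1/4$, first obtained by Ageev and Kononov. It replaces the correlation inequality at the center of the original analysis by a first-moment estimate, applied once to each endpoint of an edge.

## 1 Introduction

Let $G=(V,E)$ be a graph in which each edge $e$ has a color from $\{1,\dots,k\}$ and a weight $w_e\ge 0$. Parallel edges are allowed. A coloring of the vertices *matches* an edge if both endpoints have the color of that edge. The problem Max-k-CC asks for a coloring whose matched edges have the largest total weight, and $OPT$ denotes this weight.

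Angel, Bampis, Kononov, Paparas, Pountourakis and Zissimopoulos [6] introduced the problem and showed that it is NP-hard for $k\ge3$. Their main theorem [6, Theorem 1] states that a rounding algorithm, called RR, is $1/\mathrm{e}^2$-approximate. In RR every color draws a random threshold and claims some vertices, and then every vertex settles its own conflicts. The analysis is difficult because the same thresholds act on both endpoints of an edge, so the conflicts at the two endpoints are dependent. The purpose of this note is to deal with that dependence in a few lines.

### 1.1 Related Works and Our Contribution

The proof in [6] has two main ingredients. The first is a lower bound of $2/\mathrm{e}$ on the probability that at most one of several independent events occurs, when their probabilities sum to at most 1 [6, Lemma 4]. The second is a correlation inequality for the two endpoints [6, Proposition 1], proved by passing through $k+1$ hybrid algorithms. Ageev and Kononov [2] sharpened the guarantee of RR to $1/4$, and modified algorithms reached $7/23$ [2], $49/144$ [4] and $0.3622$ [3]. According to the account in [7], on which we rely here, these works use generalizations of the same proposition.

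Shorter analyses are known for other rounding rules. Crane, Stanley, Sullivan and Veldt [7] settle all conflicts by one random order of the colors. They obtain $4/(3\mathrm{e}^2)$ by partitioning the colors between the endpoints and applying the $2/\mathrm{e}$ bound, and $154/405$ by a longer argument for a refined algorithm. Srinivasan, Srinivasan and Wu [10] improve these ratios to $1/3$ and $0.43$. Moreover, Max-k-CC is a special case of welfare maximization with rank-two hypergraph valuations. For that problem, Abraham, Babaioff, Dughmi and Roughgarden [1] give a brief proof of the ratio $1/2$, using repeated rounding in the style of Kleinberg and Tardos [9]. These results concern algorithms that coordinate the decisions of the two endpoints. They do not give the theorem of [6] about RR, where the endpoints decide separately.

Our contribution is a simpler proof of that theorem, not a new ratio. A vertex with $n$ rival colors keeps a given color with probability at least $1-n/2$. Because this bound is linear in $n$, the rivals can be treated one at a time. For a single rival, it is enough to observe that lowering its threshold cannot help the other endpoint. Neither ingredient of the original proof is needed, and there is no induction on the colors, partition of the colors, or case analysis.

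The tools are classical. Bounding the expected number of conflicts is the usual method of alterations [5]. The observation about one threshold is an elementary case of Chebyshev's integral inequality, and a related monotonicity statement appears in [7, Lemma 2.3]. Harris's inequality [8], which contains Proposition 1 of [6], would also separate the two endpoints, but we do not use it.

## 2 A Constant Approximation Algorithm

We recall the relaxation and the algorithm of [6]. The linear program LP is

$$
\begin{aligned}
\max\ \sum_{e\in E} w_e z_e & \\
z_e\le x_{vc} &\qquad \text{for each edge } e \text{ of color } c \text{ and each endpoint } v \text{ of } e,\\
\sum_c x_{vc}=1 &\qquad \text{for each vertex } v,\\
x_{vc},\,z_e\ge 0 &\qquad \text{for all } v,c,e.
\end{aligned}
$$

Every coloring gives a feasible 0–1 solution of the same value. Hence an optimal solution $(x^*,z^*)$ satisfies $\sum_e w_ez_e^*\ge OPT$.

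> **Algorithm RR**
>
> **Phase I.** Compute $(x^*,z^*)$. For each color $c$, draw an independent uniform threshold $r_c\in[0,1]$ and choose the edges $e$ of color $c$ with $z_e^*>r_c$. A vertex *gets* color $c$ if it is an endpoint of a chosen edge of color $c$.
>
> **Phase II.** Independently for each vertex that got one or two colors, *assign* to it one of these colors, uniformly at random. Discard all other vertices.

Discarded vertices count as uncolored. Coloring them arbitrarily afterwards cannot decrease the matched weight.

Let $p_{vc}$ be the largest value $z_e^*$ among the edges of color $c$ at $v$, or $0$ if there is no such edge. Then $p_{vc}\le x^*_{vc}$, and so

$$
v \text{ gets } c \iff r_c<p_{vc},\qquad\qquad \sum_c p_{vc}\le 1. \tag{1}
$$

Fix a color $c$. Let $N_v$ be the number of colors other than $c$ that $v$ gets, and put

$$
F_v=\max\{0,\ 1-N_v/2\}.
$$

Thus $F_v$ equals $1$, $1/2$ or $0$ when $N_v=0$, $N_v=1$ or $N_v\ge2$, respectively. Given the thresholds, if $v$ gets $c$, then $F_v$ is exactly the probability that Phase II assigns $c$ to $v$. By (1), $F_v$ depends only on the thresholds $r_d$ with $d\ne c$, and it is nondecreasing in each of them.

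**Lemma 1.** *Let $H\ge0$ be a bounded measurable function of the thresholds that is nondecreasing in each of them. Then $\mathbb E[HF_v]\ge\frac12\,\mathbb E[H]$ for every vertex $v$.*

*Proof.* Consider a color $d$ and fix all thresholds except $r_d$. Since $H$ is nondecreasing in $r_d$,

$$
\int_0^{p_{vd}}H(t)\,dt=p_{vd}\int_0^1H(p_{vd}\,t)\,dt\le p_{vd}\int_0^1H(t)\,dt .
$$

Averaging over the other thresholds gives $\mathbb E[H\cdot\mathbf 1\{v\text{ gets }d\}]\le p_{vd}\,\mathbb E[H]$. Summing over $d\ne c$ and using (1), we obtain $\mathbb E[HN_v]\le\mathbb E[H]$. As $H\ge0$ and $F_v\ge1-N_v/2$,

$$
\mathbb E[HF_v]\ \ge\ \mathbb E[H]-\tfrac12\,\mathbb E[HN_v]\ \ge\ \tfrac12\,\mathbb E[H]. \qquad\square
$$

**Theorem 1.** *For every $k$ and all nonnegative weights, the expected weight of the edges matched by RR is at least $OPT/4$. In particular, RR is $1/\mathrm{e}^2$-approximate for Max-k-CC.*

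*Proof.* Let $e=[u,v]$ be an edge of color $c$. Both endpoints get $c$ exactly when $r_c<\min(p_{uc},p_{vc})$, and this event is independent of $(F_u,F_v)$. Given the thresholds, $u$ and $v$ make independent choices in Phase II. Therefore

$$
\Pr[e\text{ is matched}]=\min(p_{uc},p_{vc})\cdot\mathbb E[F_uF_v]. \tag{2}
$$

The first factor is at least $z_e^*$. For the second, apply Lemma 1 at $v$ with $H=F_u$, and then at $u$ with $H=1$:

$$
\mathbb E[F_uF_v]\ \ge\ \tfrac12\,\mathbb E[F_u]\ \ge\ \tfrac14 .
$$

The expected matched weight is thus at least $\frac14\sum_e w_ez_e^*\ge OPT/4$. Finally, $1/4>1/\mathrm{e}^2$. $\square$

As noted in [6], conditional expectations make the algorithm deterministic. Each threshold has at most $|E|+1$ distinct effects. When some thresholds are fixed, the conditional probability that $[u,v]$ is matched still factors as in (2). It can be computed in polynomial time by updating, color by color, the distribution of the pair $(\min(N_u,2),\min(N_v,2))$. One can therefore fix the thresholds, and then the choices of Phase II, one at a time without lowering the conditional expectation. The resulting coloring has matched weight at least $OPT/4$.
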